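# A Short Proof of Full Support in Bayesian Nonparametric ROC Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonparametric prior for covariate-specific receiver operating characteristic (ROC) curves should not exclude any shape in advance. Inácio de Carvalho, Jara, Hanson and de Carvalho (2013) showed that their dependent Dirichlet process mixture comes uniformly close, with positive probability, to any continuous ROC curves prescribed at finitely many covariate values. This note gives a short, self-contained proof, for nondegenerate Gaussian mean processes and independent component variances that can be arbitrarily small. The healthy distributions are held fixed, and it suffices that each diseased distribution give mass greater than $1/(N+1)$ to each of $N$ intervals. No support theorem, density approximation or perturbation of quantiles is used. A brief further argument allows any law for the variances.

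**Keywords:** Conditional ROC curve, dependent Dirichlet process, placement value, prior support

## 1 Introduction

The accuracy of a continuous diagnostic marker is usually described by its ROC curve. If the marker has distribution functions $F_0$ and $F_1$ among healthy and diseased subjects, then $\mathrm{ROC}(u)=1-F_1\{F_0^{-1}(1-u)\}$ is the true positive rate of the threshold whose false positive rate is $u$. When the two distributions vary with covariates, so does the curve.

Inácio de Carvalho et al. (2013) model the two groups by independent Gaussian mixtures, each driven by a single-weights dependent Dirichlet process (DDP; MacEachern 2000). Their main theorem says that the induced prior on conditional ROC curves has full support in the product of the uniform topologies.

Support properties of DDP mixtures have been studied in general by Barrientos et al. (2012), whom the 2013 article invokes, and by Iturriaga et al. (2024). The route through this theory has three stages. One proves weak support for the mixing measures, deduces Hellinger support for the mixture densities, and transfers it to the functional of interest by continuity. De Carvalho et al. (2017) take this route for another measure of diagnostic accuracy. For ROC curves it requires approximating both populations and controlling the effect of inverting an approximation to $F_0$. The original proof is in Appendix A of the supplement to the 2013 article. I did not have the full text of that appendix, so my comparison is with the route just described. I know of no later proof of the theorem.

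The proof given here dispenses with all three stages. An ROC curve does not determine $F_0$, so there is no need to approximate any particular $F_0$: whichever one the prior draws will do. The target curve then cuts the real line into $N$ intervals, and one diseased mixture component is placed in each. Counting the intervals on either side of a threshold bounds the error by $2/(N+1)$, whatever the target. The remaining components never have to be estimated.

Some ingredients are classical. Measuring diseased outcomes on the scale of the healthy distribution is the placement value idea (Pepe and Cai 2004). Cells of equal probability appear in the usual proofs of the Pólya and Glivenko–Cantelli theorems. Controlling finitely many masses or atoms is standard in the study of prior supports (see, e.g., Ferguson 1973; Hjort 2000; Bissiri and Ongaro 2014). The contribution is the reduction to a single group and a single set of lower bounds, which can be checked directly.

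Section 2 sets out the model and the results, and Section 3 closes with some remarks. The main proof is in Appendix A. Appendix B treats variances that may be bounded away from zero.

## 2 The model and its support

### 2.1 The DDP mixture model

Let $\mathcal X\subset\mathbb R^p$ be the covariate space, and let $h=0$ and $h=1$ label the healthy and diseased groups. Write $\Phi(\cdot\mid\mu,\tau)$ for the Gaussian distribution function with mean $\mu$ and variance $\tau$. The same symbol will denote a distribution function and its probability measure. On a probability space $(\Omega,\mathcal A,P)$, the model is

$$
F_h(\cdot\mid\mathbf x)=\sum_{k=1}^\infty w_k^h\,\Phi(\cdot\mid m_k^h(\mathbf x),\tau_k^h),
\qquad
w_k^h=v_k^h\prod_{j<k}(1-v_j^h). \tag{1}
$$

The $v_k^h$ are i.i.d. $\mathrm{Beta}(1,\alpha_h)$, with $\alpha_h>0$, as in Sethuraman (1994). The pairs $(m_k^h,\tau_k^h)$ are i.i.d. over $k$ and independent of the weights. Each consists of a Gaussian process on $\mathcal X$ and a positive variance. The two groups are independent.

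Almost surely the weights sum to one, so each $F_h(\cdot\mid\mathbf x)$ is a continuous, strictly increasing distribution function. The random ROC curve is

$$
\mathrm{ROC}_\omega(u\mid\mathbf x)=1-F_1\{F_0^{-1}(1-u\mid\mathbf x)\mid\mathbf x\},\qquad 0<u<1,
$$

extended continuously to $[0,1]$.

A *continuous ROC curve* is a continuous nondecreasing function on $[0,1]$ taking the value $0$ at $0$ and $1$ at $1$ (compare Gneiting and Vogel 2018). It may have flat pieces and need not be absolutely continuous. Every trajectory of the model has these defining properties, and they survive uniform limits, so no wider class of targets is possible.

### 2.2 The support theorem

Some nondegeneracy is indispensable: if the means were constant in $\mathbf x$, the ROC curves would be too. The 2013 article expresses this by speaking of a fully specified model with well-defined Gaussian processes. To make it precise, consider the following condition for a group $h$ and a number $s\ge0$.

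> **Condition $C_h(s)$.** For every $T$ and all distinct $\mathbf x_1,\dots,\mathbf x_T\in\mathcal X$, the support in $\mathbb R^T\times[0,\infty)$ of the law of $(m_1^h(\mathbf x_1),\dots,m_1^h(\mathbf x_T),\tau_1^h)$ contains $\mathbb R^T\times\{s\}$.

The usual assumption that these laws have full support implies $C_h(0)$. In particular, $C_h(0)$ holds for a Gaussian process with nonsingular covariance matrices and an independent inverse-gamma variance, the variance law used in the 2013 article. The condition is needed only in the diseased group.

**Theorem 1.** *Suppose that model (1) satisfies $C_1(0)$. Let $T\in\mathbb N$, $\epsilon>0$ and $\mathbf x_1,\dots,\mathbf x_T\in\mathcal X$, and let $\mathrm{ROC}(\cdot\mid\mathbf x_t)$, $t=1,\dots,T$, be any continuous ROC curves. Then*

$$
P\Big(\sup_{u\in[0,1]}\big|\mathrm{ROC}_\omega(u\mid\mathbf x_t)-\mathrm{ROC}(u\mid\mathbf x_t)\big|<\epsilon,\ \ t=1,\dots,T\Big)>0. \tag{2}
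$$

This is the support theorem of Inácio de Carvalho et al. (2013), and it is proved in Appendix A. The proof shows that (2) holds even conditionally on the healthy group. That group may therefore have any prior that is independent of the diseased group and produces continuous, strictly increasing distribution functions.

### 2.3 The role of the variances

The original statement does not specify a law for the variances. The next result, proved in Appendix B, shows that the choice does not matter.

**Proposition 1.** *The conclusion of Theorem 1 also holds if model (1) satisfies $C_0(s_0)$ and $C_1(s_1)$ for some $s_0,s_1\ge0$. In particular, it holds when the Gaussian processes in both groups have nonsingular covariance matrices at distinct points and the variances are independent of them, with arbitrary laws on $(0,\infty)$.*

Thus even mixtures with one fixed variance have full support on the continuous ROC curves. Their densities are uniformly bounded, so they do not have full Hellinger support.

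## 3 Concluding remarks

The proofs use the nondegeneracy condition only at the points $\mathbf x_1,\dots,\mathbf x_T$ under consideration. Random hyperparameters can be included by conditioning on them, provided the condition then holds almost surely.

These observations apply to the B-splines model of the 2013 article. There $m_k^h(\mathbf x)=\mathbf z(\mathbf x)'\boldsymbol\beta_k^h$, with nonsingular Gaussian coefficients and independent inverse-gamma variances. Hence (2) holds for that model whenever the design vectors $\mathbf z(\mathbf x_1),\dots,\mathbf z(\mathbf x_T)$ are linearly independent.

## Appendix A: Proof of Theorem 1

Discard repetitions among the $\mathbf x_t$, write $R_t=\mathrm{ROC}(\cdot\mid\mathbf x_t)$, and fix an integer $N\ge2/\epsilon$. Condition on the healthy group. By independence, this leaves the law of the diseased group unchanged.

The function $g_t(y)=R_t\{1-F_0(y\mid\mathbf x_t)\}$ is continuous and nonincreasing, with limits $1$ at $-\infty$ and $0$ at $+\infty$. So, for each $t$, the sets

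$$
I_{tk}=\Big\{y:\ \frac{k-1}{N}<g_t(y)<\frac kN\Big\},\qquad k=1,\dots,N,
$$

are disjoint nonempty open intervals. Let $E$ be the event that

$$
F_1(I_{tk}\mid\mathbf x_t)>\frac1{N+1}\qquad\text{for all }t\le T\text{ and }k\le N.
$$

**Step 1: on $E$, the curves are close.** Fix $t$ and $u\in(0,1)$. Put $c=F_0^{-1}(1-u\mid\mathbf x_t)$ and

$$
r=R_t(u)=g_t(c),\qquad \rho=\mathrm{ROC}_\omega(u\mid\mathbf x_t)=F_1\big((c,\infty)\mid\mathbf x_t\big).
$$

Since $g_t$ is nonincreasing, the $\lfloor Nr\rfloor$ intervals with $k/N\le r$ lie to the right of $c$. Likewise, the $\lfloor N(1-r)\rfloor$ intervals with $(k-1)/N\ge r$ lie to its left. For $a\in[0,1]$ we have $\lfloor Na\rfloor\ge Na-1\ge(N+1)a-2$. Therefore, on $E$,

$$
\rho\ge\frac{\lfloor Nr\rfloor}{N+1}\ge r-\frac2{N+1},
\qquad
1-\rho\ge\frac{\lfloor N(1-r)\rfloor}{N+1}\ge1-r-\frac2{N+1}.
$$

Thus $|\rho-r|\le2/(N+1)$. The curves agree at $u=0$ and $u=1$, so each supremum in (2) is at most $2/(N+1)<\epsilon$.

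**Step 2: $E$ has positive probability.** Drop the superscript $h=1$ and choose points $y_{tk}\in I_{tk}$. Let $\boldsymbol\xi$ be the finite random vector of all $v_k$, $m_k(\mathbf x_t)$ and $\tau_k$ with $k\le N$ and $t\le T$. The beta law has support $[0,1]$. By independence and $C_1(0)$, the support of $\boldsymbol\xi$ therefore contains the point $\boldsymbol\xi^*$ given by

$$
v_k=\frac1{N+1-k},\qquad m_k(\mathbf x_t)=y_{tk},\qquad \tau_k=0. \tag{3}
$$

These values of $v_k$ break the stick into equal pieces, $w_1=\dots=w_N=1/N$. Keeping only the $k$th term of (1) gives

$$
F_1(I_{tk}\mid\mathbf x_t)\ \ge\ w_k\,\Phi(I_{tk}\mid m_k(\mathbf x_t),\tau_k). \tag{4}
$$

As $\boldsymbol\xi\to\boldsymbol\xi^*$, the Gaussian law in (4) concentrates at the interior point $y_{tk}$ of $I_{tk}$, so the right side tends to $1/N$. Hence all $NT$ right sides exceed $1/(N+1)$ when $\boldsymbol\xi$ lies in a sufficiently small neighborhood of $\boldsymbol\xi^*$. That neighborhood has positive probability, because $\boldsymbol\xi^*$ is in the support.

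So $E$ has positive conditional probability for almost every realization of the healthy group. Integrating gives $P(E)>0$, and Step 1 gives (2). $\square$

## Appendix B: Proof of Proposition 1

Keep $N$, $I_{tk}$ and $E$ from Appendix A. Step 1 is unchanged, so it suffices to show that $P(E)>0$.

First, Step 2 still works for long intervals. Given $h$ and $n\in\mathbb N$, choose $L=L_h(n)>0$ such that

$$
q:=\Phi\big((-L/2,L/2)\mid0,s_h\big)>\frac n{n+1},
$$

where variance zero means a point mass. Then any fixed open intervals $J_{tk}$ of length at least $L_h(n)$ satisfy

$$
P\Big(F_h(J_{tk}\mid\mathbf x_t)>\frac1{n+1}\ \text{ for all }t\le T,\ k\le n\Big)>0. \tag{5}
$$

To see this, shrink the intervals to length exactly $L$. Apply Step 2 to group $h$, with $n$ in place of $N$, taking the midpoints as means and $s_h$ as the variances in (3). This point is in the support by $C_h(s_h)$, and the right side of (4) now tends to $q/n>1/(n+1)$.

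Second, with positive probability the healthy group makes all the $I_{tk}$ long. Let $\eta>0$ be the least length of the $NT$ nonrandom intervals $\{u:(k-1)/N<R_t(u)<k/N\}$. By the probability integral transform, $F_0(I_{tk}\mid\mathbf x_t)\ge\eta$ for all $t$ and $k$.

Take an integer $n\ge2/\eta$, and $n$ open intervals of length $L_0(n)$ separated by gaps longer than $L_1(N)$. Let $A$ be the event that each of them has $F_0(\cdot\mid\mathbf x_t)$-mass greater than $1/(n+1)$ for every $t$. By (5), $P(A)>0$. An interval shorter than $L_1(N)$ meets at most one of these $n$ intervals. On $A$, its $F_0(\cdot\mid\mathbf x_t)$-mass is therefore at most

$$
1-\frac{n-1}{n+1}=\frac2{n+1}<\eta.
$$

Hence, on $A$, every $I_{tk}$ has length at least $L_1(N)$. By (5) for the diseased group, $E$ has positive conditional probability for each healthy realization in $A$. Integrating over $A$ gives $P(E)>0$.

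For the last assertion of the proposition, take $s_h$ to be any point in the support of the law of $\tau_1^h$. $\square$
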